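# The Exact Price of Estimating the Auxiliary Distribution in Importance Sampling and Noise Contrastive Estimation

Claude

*Autonomous unpublished manuscript*

**Abstract.** Importance sampling and noise contrastive estimation (NCE) approximate a normalizing constant with $m$ draws from an auxiliary distribution. When that distribution has a fixed number $k$ of parameters, replacing them by their maximum likelihood estimates reduces the asymptotic variance. Ignorance of the auxiliary distribution therefore appears to be free. We determine its price when $k$ grows, for Bayesian networks of bounded in-degree.

For product and Markov auxiliary distributions, the minimax risk over all estimators that do not know the parameters is $(1+o(1))e^{k/m}/m$, against $(1+o(1))/m$ when they are known. This holds for $k\le c\,m\log m$ with any $c<1/3$, and the uncorrected plug-in estimator attains it. We give the plug-in variance explicitly and show that its advantage in NCE reverses at $k=m\log 2$. The plug-in estimator collapses beyond $k=2m\log m$, but the problem remains solvable: for every network, consistent estimation is possible if and only if $k=o(m\log^3m)$.

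## 1. Introduction

We study the Monte Carlo step on which the estimation of unnormalized models rests. Let $p$ be a function whose sum $Z=\sum_y p(y)$ is intractable. Given independent draws $y_1,\dots,y_m$ from an auxiliary density $n(y;\beta)$, two estimators of $Z$ are

$$
\hat Z_{IS}=\frac1m\sum_{i=1}^m\frac{p(y_i)}{n(y_i;\beta)},\qquad 
\hat Z_{PL}=\frac1m\sum_{i=1}^m\frac{p(y_i)}{n(y_i;\hat\beta)},
$$

where $\hat\beta$ is the maximum likelihood estimator (MLE) computed from the same draws. Monte Carlo maximum likelihood (Geyer and Thompson, 1992) and NCE (Gutmann and Hyvärinen, 2012; Pihlaja et al., 2010) insert such averages into an estimating equation.

Although $\hat Z_{PL}$ does not use $\beta$, its asymptotic variance is never larger than that of $\hat Z_{IS}$ (Henmi and Eguchi, 2004; Henmi et al., 2007). Uehara, Matsuda and Komaki (2018) proved the same for NCE. They also showed that plug-in NCE can reach the variance of the MLE when the auxiliary family matches the model. These results encourage a rich auxiliary family, but they keep its dimension $k$ fixed. They leave open how rich the family can be, and what it ultimately costs not to know $\beta$.

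We answer both questions for Bayesian networks. First, we compute the variance of the plug-in estimator when $k$ is comparable to $m$ or larger. Second, we find the exact minimax risk over all estimators that do not know $\beta$. Finally, we locate the limit of consistent estimation and construct an estimator that reaches it. For product and Markov families the results are as follows.

| Number of auxiliary parameters | Conclusion |
|---|---|
| $k=o(m)$ | Plugging in loses nothing to first order. |
| $k/m\to\kappa>\log 2$ | Plugging in is worse than using $\beta$, for every regular integrand. |
| $k\le c\,m\log m$, $c<1/3$ | Without $\beta$, plugging in is minimax, with risk $\sim e^{k/m}/m$. |
| $k\sim c\,m\log m$, $c>2$ | $\hat Z_{PL}/Z\to0$ in probability. |
| $k=o(m\log^3m)$ | Consistent estimation is possible, and only in this range. |

Thus $\Theta(k/\log^3k)$ draws are necessary and sufficient to estimate a normalizing constant to a small fixed accuracy. Learning the auxiliary distribution itself takes order $k$ draws.

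The closest earlier work concerns estimated propensity scores (Hirano et al., 2003). For a logistic propensity model, Su et al. (2023) show that plugging in retains its advantage only when $k^2\lesssim m$, and they give a correction that works for $k^{3/2}\lesssim m$. Their model differs from ours, in which the corresponding bias cancels to all orders. A restriction like $k^2\ll m$ also appears for control variates (Portier and Segers, 2019). Higher-order influence functions (Robins et al., 2008) and kernel plug-in rules (Delyon and Portier, 2016) give rates under smoothness assumptions. Celentano and Wainwright (2023) treat missing data with inconsistently estimated nuisance parameters, using a linear outcome model. Hanna et al. (2019) study estimated behavior policies. Analyses of NCE such as Riou-Durand and Chopin (2018) and Chehab et al. (2022) use the true auxiliary density. We impose no structure on the integrand. To our knowledge, neither the constant $e^{k/m}$ nor the threshold $m\log^3m$ has appeared before.

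Section 2 fixes the setting. Section 3 gives the variance of the plug-in estimator and its consequences for NCE. Section 4 contains the minimax results, and Section 5 lists what remains open. The proofs are in the appendix.

## 2. Preliminary: Bayesian networks as auxiliary distributions

Let $y\in\{0,1\}^d$. Each coordinate $j$ has a known set of at most $\Delta$ parents among $1,\dots,j-1$. A *context* $t$ is a coordinate $j$ together with an assignment of its parents, and $1_t(y)$ indicates that $y$ has this assignment. In context $t$, coordinate $j$ equals $a$ with probability $\beta_t(a)$, where $\beta_t(1)=\beta_t$ and $\beta_t(0)=1-\beta_t$. The density $n(y;\beta)$ is the product of these conditional probabilities.

The number of contexts is $k$, so $d\le k\le2^\Delta d$. We assume $\beta\in[\delta,1-\delta]^k$ for a fixed $\delta\in(0,1/2)$. Each context then has probability $q_t\ge\delta^\Delta$. If $N_t$ sample points lie in context $t$, the MLE $\hat\beta_t$ is the fraction of them whose $j$th coordinate is one.

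**Definition 1.** The network has *finite memory* if the parents of each $j$ lie in $\{j-\Delta,\dots,j-1\}$.

This covers product distributions and inhomogeneous Markov chains of any fixed order.

Put $\sigma_t^2=\beta_t(1-\beta_t)$. The orthonormal scores and the *leverage* are

$$
s_t(y)=\frac{1_t(y)\,(y_j-\beta_t)}{\sigma_t\sqrt{q_t}},\qquad 
\ell(y)=\sum_ts_t(y)^2=\sum_t1_t(y)\frac{1-\beta_t(y_j)}{q_t\,\beta_t(y_j)},
\tag{2.1}
$$

where $j$ is the coordinate of $t$. We have $\mathrm E_n[\ell]=k$ and $\delta d\le\ell\le\delta^{-\Delta-1}d$.

We use the following notation throughout:

$$
\kappa=k/m,\qquad L=\log m,\qquad r(y)=p(y)/n(y;\beta),\qquad Z=\mathrm E_n[r].
$$

The $j$th coordinate of the $i$th draw is $y_{ij}$. Constants $c,C>0$ depend only on $\delta$ and $\Delta$, and may change from line to line. Limits are taken as $m\to\infty$, uniformly over the network, $\beta$ and $p$. A quantity is *negligible* if it is $O(m^{-A})$ for every $A$.

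## 3. Variance of the plug-in estimator

### 3.1 General formula

**Theorem 1 (Variance in high dimensions).** *Suppose $k\le mL^4$. For every real function $p$ there is a random variable $\tilde Z$, linear in $p$, that equals $\hat Z_{PL}$ outside an event of negligible probability. The event does not depend on $p$. Moreover, $\mathrm E[\tilde Z]=Z$ and*

$$
m\operatorname{var}[\tilde Z]=(1+o(1))\,\mathrm E_n\big[r^2e^{\ell/m}\big]-Z^2-\sum_t\mathrm E_n[rs_t]^2-\frac1m\sum_t\mathrm E_n[r\mid 1_t=1]^2 .
\tag{3.1}
$$

For comparison, $m\operatorname{var}[\hat Z_{IS}]=\mathrm E_n[r^2]-Z^2$. The third term of (3.1) is the classical gain from projecting out the scores. The factor $e^{\ell/m}$ and the last term are invisible when $k$ is fixed. No bias correction is needed, even when $k\gg m$.

### 3.2 Special cases

**Corollary 1 (Finite memory).** *If the network has finite memory and $\kappa=O(L)$, then*

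$$
m\operatorname{var}[\tilde Z]=e^\kappa\,\mathrm E_n[r^2]-(1+\kappa)Z^2-\sum_t\mathrm E_n[rs_t]^2+o\big(e^\kappa\,\mathrm E_n[r^4]^{1/2}\big).
$$

Call an integrand regular if $\mathrm E_n[r^4]=O(\mathrm E_n[r^2]^2)$. By Bessel's inequality, the leading term above exceeds $m\operatorname{var}[\hat Z_{IS}]$ by at least

$$
\{e^\kappa-1-\max(1,\kappa)\}\,\mathrm E_n[r^2].
\tag{3.2}
$$

For $\kappa>\log2$, plugging in is therefore worse for every nonzero regular integrand. For $\kappa<\log 2$ it is better for $r=s_t$, so this threshold is sharp.

Next, consider NCE. Let $p(x;\alpha)=\exp(c-h(x;\theta))$, where $\alpha=(c,\theta)$ has fixed dimension, and let $x_1,\dots,x_{m_1}$ be drawn from $p^*=p(\cdot;\alpha^*)$. The plug-in estimating function is

$$
V(\alpha)=\frac1{m_1}\sum_{i=1}^{m_1}\phi(x_i;\alpha)-\frac1m\sum_{i=1}^m\phi(y_i;\alpha)\frac{p(y_i;\alpha)}{n(y_i;\hat\beta)}.
$$

We take $\phi$ not to depend on $\hat\beta$. This includes the Kullback–Leibler choice $\phi=\nabla_\alpha\log p$, which Uehara et al. found optimal for plugging in with a matching family. It also includes the logistic choice with its weight computed from the true $\beta$. At $\alpha^*$, put

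$$
A=\mathrm E_{p^*}[\phi\,\nabla_{\alpha^\top}\log p],\qquad B=\mathrm E_{p^*}[\phi s^\top],\qquad\bar\phi=\mathrm E_{p^*}[\phi],\qquad r=p^*/n.
$$

**Corollary 2 (Plug-in NCE).** *Assume that:*

1. *the network has finite memory, $\kappa=O(1)$ and $m_1\asymp m$;*
2. *$\|A^{-1}\|=O(1)$;*
3. *on a fixed ball around $\alpha^*$, the functions $\phi$ and $\phi p/n$ and their first two derivatives in $\alpha$ have envelopes with bounded fourth moments, under $p^*$ and $n$ respectively.*

*Then, with probability tending to one, $V$ has a root $\hat\alpha_{PL}=\alpha^*+A^{-1}U+o_p(m^{-1/2})$, where $\mathrm E[U]=0$ and*

$$
\operatorname{var}[U]=\frac{\operatorname{var}_{p^*}[\phi]}{m_1}+\frac{e^\kappa\,\mathrm E_{p^*}[r\phi\phi^\top]-(1+\kappa)\bar\phi\bar\phi^\top-BB^\top+o(1)}{m}.
$$

The case $\kappa\to0$ recovers the variance in Theorem 2 of Uehara et al. For $\kappa>\log2$, (3.2) shows that their matrix inequality between plug-in and ordinary NCE is reversed.

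Suppose in particular that the normalized model is a subfamily of the auxiliary family, that $p^*=n$, and that $\phi=\nabla_\alpha\log p$. With $I_\theta$ the Fisher information, the asymptotic variance of $\hat\theta_{PL}$ is

$$
I_\theta^{-1}\Big(\frac1{m_1}+\frac{e^\kappa-1}{m}\Big).
$$

The variance of the MLE is attained exactly when $k=o(m)$.

## 4. Estimators minimizing the worst-case risk

### 4.1 Setting

The factor $e^\kappa$ could be a defect of the plug-in rule, so we now allow all estimators. An estimator is any possibly randomized function of the graph and the pairs $(y_i,p(y_i))$, $i\le m$. It need not be linear in $p$, and it may use the values $p(y_i)$ to learn about $\beta$. Define

$$
R=\inf_{\hat Z}\ \sup\Big\{\mathrm E(\hat Z-Z)^2:\ \beta\in[\delta,1-\delta]^k,\ p\ge0,\ \mathrm E_n[r^2]\le1\Big\}.
$$

Let $R_0$ be the same quantity when the estimator is also given $\beta$. The constraint is the usual second-moment condition for importance sampling. We assume $k\ge L^2$ throughout this section, so that the sample cannot exhaust the sample space.

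### 4.2 Optimality of the plug-in estimator

**Theorem 2 (Exact price of not knowing $\beta$).** *Fix $c_0<1/3$ and suppose $\kappa\le c_0L$. Then $R_0=(1+o(1))/m$. If the network has finite memory, then*

$$
R=(1+o(1))\,\frac{e^{k/m}}m,
$$

*and $\min(\hat Z_{PL},1)$ attains this risk. For an arbitrary network,*

$$
(1-o(1))e^{c\kappa}\le mR\le(1+o(1))e^{C\kappa}.
$$

Deleting the last coordinates of a network cannot increase $R$. Hence, for every network, ignorance of $\beta$ is asymptotically free if and only if $k=o(m)$. The root-$m$ rate survives if and only if $k=O(m)$.

The proof explains the constant. Given the sample, each value $\log n(y_i;\beta)$ remains uncertain by an approximately Gaussian error of variance $\kappa$. In effect, we observe $\log r(y_i)$ through Gaussian noise and must estimate the mean of $r$.

### 4.3 Estimation beyond the plug-in range

**Corollary 3 (Collapse).** *Fix $\epsilon>0$. If the network has finite memory and $(2+\epsilon)L\le\kappa\le L^4$, then $\hat Z_{PL}/Z\to0$ in probability for every nonzero $p\ge0$.*

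To go further, consider

$$
G(z)=\mathrm E_n\big[r^z1\{r>0\}\big].
$$

This function is analytic, is bounded by one on the strip $0\le\operatorname{Re}z\le2$, and satisfies $G(1)=Z$. We estimate it on a short segment of the imaginary axis and continue it analytically to $z=1$.

Let $\hat\ell$ be the last expression in (2.1), with $\hat\beta_t$ and $N_t/m$ in place of $\beta_t$ and $q_t$. Put

$$
\hat G(z)=\frac1m\sum_{i:\,p(y_i)>0}\Big(\frac{p(y_i)}{n(y_i;\hat\beta)}\Big)^z\exp\Big(\frac{z(1-z)\hat\ell(y_i)}{2m}\Big).
$$

For a sufficiently small constant $c_1$, let $\omega_0=\min(1,c_1\sqrt{L/\kappa})$ and

$$
\Phi(z)=\frac{\log(e^{\mathrm i\pi z/2}-e^{\pi\omega_0/2})-\log(e^{\mathrm i\pi z/2}-e^{-\pi\omega_0/2})}{\pi\mathrm i},
$$

with arguments taken in $[0,\pi]$. The estimator $\hat Z_{AC}$ is the projection onto $[0,1]$ of

$$
\operatorname{Re}\int_{-\omega_0}^{\omega_0}\hat G(\mathrm i\omega)\;m^{\{\Phi(\mathrm i\omega)-\Phi(1)\}/4}\,\frac{d\omega}{4\cosh(\pi\omega/2)}.
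\tag{4.1}
$$

Besides the values $p(y_i)$, it requires only the context counts and a one-dimensional integral.

**Theorem 3 (Limit of consistent estimation).** *For every network, all large $m$ and all $k\ge mL$,*

$$
c\exp\Big(-C\sqrt{\frac{m\log^3m}{k}}\Big)\ \le\ R\ \le\ C\exp\Big(-c\sqrt{\frac{m\log^3m}{k}}\Big).
$$

*The upper bound is attained by $\hat Z_{AC}$, whose risk is at most $Cm^{-c}$ when $k<mL$. In particular, $R\to0$ if and only if $k=o(m\log^3m)$.*

**Corollary 4 (Number of draws).** *For large $k$ and $k^{-c}\le\epsilon\le c$, the least $m$ with $R\le\epsilon^2$ is of order*

$$
\frac{k\log^2(1/\epsilon)}{\log^3k}.
$$

This resembles the sublinear sample complexity of support estimation (Wu and Yang, 2019), although no sample point is ever repeated here. Formula (4.1) is an instance of the classical Carleman–Goluzin–Krylov formula. Analytic continuation of this kind, and the cubic exponent it produces, also occur in population recovery and trace reconstruction (Polyanskiy et al., 2017; De et al., 2017; Nazarov and Peres, 2017).

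## 5. Summary and future directions

For finite-memory auxiliary families, not knowing $k$ parameters multiplies the minimax Monte Carlo risk by $e^{k/m}$ over the range of Theorem 2. The plug-in rule pays exactly this price, and the classical variance reduction describes the regime $k=o(m)$.

Several questions remain. We do not know the exact risk for $k\ge\frac13m\log m$, nor the constants in Theorem 3. Corollary 2 gives a linear expansion and its covariance, but not a central limit theorem. The lower bounds concern the auxiliary sample alone, and do not cover additional draws from $p$ or evaluations of $p$ at chosen points. Finally, families with shared parameters, such as neural density models, need a different argument.

## S1. Proof of Theorems

Unless stated otherwise, $k\le mL^4$. Put $\gamma=L/\sqrt m$, so that $k\gamma^3\to0$.

### S1.1 A coupling

Generate the sample one coordinate at a time. At step $j$, the points in context $t$ form a group of size $N_t$. We draw the number of ones in the group from $\mathrm{Bin}(N_t,\beta_t)$ and place them uniformly at random.

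Call the group *typical* if $|N_t/(mq_t)-1|\le\gamma$. Define a *modified process* by two changes.

- In a typical group, condition the binomial draw on $|\hat\beta_t-\beta_t|\le\gamma$.
- In any other group, treat each point as the first member of its own independent fictitious group of size $\lceil mq_t\rceil$, generated by the first rule.

By Hoeffding's inequality, the two processes can be coupled to agree, with all groups typical, except with probability $Cke^{-cL^2}$. A similar fictitious estimator is used by Xie et al. (2019).

Work in the modified process. Let $\mathcal F_{j-1}$ be the history before step $j$, and let $\mathcal G_j$ also contain the frequencies drawn at step $j$. For a point in context $t$, write $\hat\beta$ for the frequency in its real or fictitious group. Given $\mathcal G_j$, the point takes the value $a$ with probability $\hat\beta(a)$. Given $\mathcal F_{j-1}$,

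$$
|\hat\beta-\beta_t|\le\gamma,\qquad \mathrm E[\hat\beta-\beta_t]\text{ is negligible},\qquad 
\mathrm E(\hat\beta-\beta_t)^2=(1+O(\gamma))\frac{\sigma_t^2}{mq_t}.
\tag{S.1}
$$

Taylor expansion gives, for complex $|z|\le2$,

$$
\mathrm E\Big[\Big(\frac{\hat\beta(a)}{\beta_t(a)}\Big)^{1-z}\Bigm|\mathcal F_{j-1}\Big]
=\exp\Big(\frac{z(z-1)}{2m}\,\frac{1-\beta_t(a)}{q_t\beta_t(a)}\Big)+O(\gamma^3).
\tag{S.2}
$$

Let $w_{ij}$ be the product, over steps $l\le j$, of the factors $\beta_t(y_{il})/\hat\beta(y_{il})$ met by point $i$.

**Lemma 1.** *For $0\le\theta\le2$ and $g\ge0$, the modified process satisfies*

$$
\mathrm E[w_{1d}^\theta\, g(y_1)]=(1+o(1))\,\mathrm E_n\big[g\,e^{\theta(\theta-1)\ell/(2m)}\big].
$$

*Proof.* Given $\mathcal F_{j-1}$, the expectation of $(\beta_t(a)/\hat\beta(a))^\theta1\{y_{1j}=a\}$ is $\beta_t(a)$ times the left side of (S.2) at $z=\theta$. Apply this for $j=d,d-1,\dots,1$. The errors multiply to $e^{O(k\gamma^3)}$. ∎

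**Lemma 2.** *Under finite memory, $|\ell-k|\le\sqrt k\,L$ except with negligible probability. Also, $\sum_t\operatorname{cov}_n[g,1_t]^2\le C\operatorname{var}_n[g]$ for every $g$.*

*Proof.* Two copies started from different pasts can be coupled to agree on the next $\Delta$ coordinates with probability at least $\delta^\Delta$, and then forever. The influence of the past therefore decays geometrically. The Doob martingale of $\ell$ has bounded increments, and Azuma's inequality gives the first claim. The covariance matrix of the $1_t$ has bounded absolute row sums, hence bounded operator norm, which gives the second. ∎

### S1.2 Proof of Theorem 1

Let $r_j$ be the conditional expectation of $r$ under $n$ given the first $j$ coordinates. In context $t$, write $r_j=r_{j-1}+(y_j-\beta_t)h_j$, where $h_j$ depends on the first $j-1$ coordinates. In the modified process, put

$$
M_{ij}=w_{ij}r_j(y_i),\qquad Q_j=\mathrm E[M_{1j}^2],\qquad\tilde Z=\frac1m\sum_iM_{id}.
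$$

Then $\tilde Z=\hat Z_{PL}$ when the coupling succeeds. Checking the two values of $y_{ij}$ gives

$$
M_{ij}-M_{i,j-1}=D_i\,(y_{ij}-\hat\beta),\qquad 
D_i=w_{i,j-1}\frac{\sigma_t^2h_j(y_i)-(\hat\beta-\beta_t)r_{j-1}(y_i)}{\hat\beta(1-\hat\beta)}.
\tag{S.3}
$$

This has mean zero given $\mathcal G_j$. Hence $\mathrm E[\tilde Z]=Z$, and $Q_j$ is nondecreasing.

Given $\mathcal G_j$, different groups are independent. For a typical group of size $N$, with group average $\bar D$, sampling without replacement gives

$$
\operatorname{var}\Big[\sum_iD_iy_{ij}\Bigm|\mathcal G_j\Big]=\frac N{N-1}\hat\beta(1-\hat\beta)\Big(\sum_iD_i^2-N\bar D^2\Big).
\tag{S.4}
$$

In other groups the points are independent. Summing over groups and steps, we obtain

$$
m\operatorname{var}[\tilde Z]=(1+O(1/m))(Q_d-Z^2-\Gamma),\qquad
\Gamma=\mathrm E\sum_{t\text{ typical}}\frac{N_t}m\hat\beta_t(1-\hat\beta_t)\bar D_t^2.
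\tag{S.5}
$$

Lemma 1 gives $Q_d=(1+o(1))\mathrm E_n[r^2e^{\ell/m}]$. It remains to evaluate $\Gamma$.

Define

$$
\hat A_t=\frac1m\sum_iw_{i,j-1}(1_tr_{j-1})(y_i),\qquad 
\hat B_t=\frac1m\sum_iw_{i,j-1}(1_th_j)(y_i).
$$

These are $\mathcal F_{j-1}$-measurable. Substitute (S.3) into $\Gamma$ and use (S.1). The cross term is absorbed because $\mathrm E[\hat\beta-\beta_t\mid\mathcal F_{j-1}]$ is negligible. Thus

$$
\Gamma=(1+O(\gamma))\,\mathrm E\sum_{t\text{ typical}}\Big(\frac{\sigma_t^2\hat B_t^2}{q_t}+\frac{\hat A_t^2}{mq_t^2}\Big).
\tag{S.6}
$$

Both $\hat A_t$ and $\hat B_t$ are estimators of the same form as $\tilde Z$, stopped at step $j-1$. Their means are $A_t=\mathrm E_n[1_tr]$ and $B_t=\mathrm E_n[1_th_j]$. Applying (S.5) to them and dropping the subtracted terms gives

$$
\sum_t\Big(\operatorname{var}[\hat B_t]+\frac{\operatorname{var}[\hat A_t]}m\Big)
\le\frac2m\sum_j\Big(\mathrm E[w_{1,j-1}^2h_j^2]+\frac{Q_{j-1}}m\Big).
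$$

By (S.3), $\mathrm E[w_{1,j-1}^2h_j^2]\le C(Q_j-Q_{j-1})+C\gamma^2Q_{j-1}$. The last display is therefore at most $C(1+k\gamma^2)Q_d/m=o(Q_d)$.

Replacing the estimates in (S.6) by their means and summing over all $t$ gives

$$
\Gamma_0=\sum_t\mathrm E_n[rs_t]^2+\frac1m\sum_t\mathrm E_n[r\mid1_t=1]^2\le(1+C\kappa)\mathrm E_n[r^2]\le CQ_d.
$$

The last inequality uses $\ell\ge ck$. Each group is typical except with negligible probability. The triangle inequality in $L^2$ now gives $\Gamma=\Gamma_0+o(Q_d)$, which proves (3.1). ∎

### S1.3 Reduction to Gaussian deconvolution

Both lower bounds use the same prior. Draw the $\beta_t$ independently from the density

$$
\varpi(b)\propto(b-\delta)^8(1-\delta-b)^8,\qquad b\in[\delta,1-\delta].
$$

Let $F$ be a probability law on $\mathbb R\cup\{-\infty\}$. Independently for every $y\in\{0,1\}^d$, draw $X_y\sim F$ and set $p(y)=e^{X_y}n(y;\beta)$.

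Every atom of $n$ is at most $(1-\delta)^d$, which is negligible since $k\ge L^2$. Suppose $\int e^{4x}dF$ is polynomially bounded in $m$. By Chebyshev's inequality, except with negligible probability,

$$
Z=\int e^xdF+\text{negligible},\qquad \mathrm E_n[r^2]=\int e^{2x}dF+\text{negligible}.
\tag{S.7}
$$

The *ideal experiment with noise $\lambda$* consists of $m$ independent observations from $F*N(0,\lambda)$, where the value $-\infty$ is left unchanged.

**Lemma 3.** *Suppose that $\lambda_0\le\kappa$ and that, under every $\beta$, $\ell\ge m\lambda_0$ except with negligible probability. Fix $\epsilon>0$ and $\varrho\in[L^{-4},1]$. For a sufficiently large constant $C_\epsilon$, put*

$$
\lambda=\max\{0,\ \lambda_0-C_\epsilon(\kappa+L)\sqrt\varrho\,\}.
$$

*Consider laws $F$ with $F(\mathbb R)\le\varrho$ whose restriction to $\mathbb R$ is a convolution with $N(0,1)$. There is a randomization of the ideal experiment, not depending on $F$, whose output is within total variation distance*

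$$
\epsilon+C\varrho\sqrt\kappa\int_0^1\frac{du}{1+u\lambda}+o(1)
\tag{S.8}
$$

*of the law of $(y_i,p(y_i))_{i\le m}$ under the prior.*

*Proof.* The sample points are distinct except with negligible probability. We may therefore treat their marks $X_i$ as independent draws from $F$, independent of $\beta$ and $\mathbf y=(y_i)$. Condition on the set $I$ of indices with finite marks. We may assume $N=|I|\le2\varrho m$. We also restrict to the $\mathbf y$-measurable event that every $N_t\ge\delta^\Delta m/2$. Unconditional expectations below include the indicator of this event.

For $i\in I$, put

$$
\xi_i=\log n(y_i;\beta)-\mathrm E[\log n(y_i;\beta)\mid\mathbf y],\qquad\Sigma=\operatorname{var}[\xi\mid\mathbf y].
$$

Given $\mathbf y$, observing $p(y_i)$ is equivalent to observing $X_i+\xi_i$.

The $\beta_t$ are independent under the posterior. With $\sigma^2(b)=b(1-b)$, the derivative of the log posterior density is

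$$
\varsigma_t(b)=\frac{N_t(\hat\beta_t-b)}{\sigma^2(b)}+\frac{\varpi'(b)}{\varpi(b)}.
$$

We have $\varsigma_t'\le-N_t$. The Brascamp–Lieb inequality then gives $\operatorname{var}[g(\beta_t)\mid\mathbf y]\le N_t^{-1}\mathrm E[g'(\beta_t)^2\mid\mathbf y]$.

Let $b_t$ be the projection of $\hat\beta_t$ onto $[\delta,1-\delta]$. We use the binomial bounds $\mathrm E|\hat\beta_t-\beta_t|^{2l}\le Cm^{-l}$ for $l\le4$.

*Step 1: an integration by parts formula.* We construct a Stein kernel by the method of Courtade et al. (2019). Let $f_{ta}$ be $\log\beta_t(a)$ minus its posterior mean, and let $v_{ta}=\sigma^2(b_t)f_{ta}'(b_t)/N_t$. Taylor expansion shows that, up to a $\mathbf y$-measurable constant,

$$
f_{ta}+v_{ta}\varsigma_t=O\big((\beta_t-\hat\beta_t)^2+|\varpi'/\varpi|/m\big).
$$

The left side is centered, and its expected posterior variance is at most $Cm^{-2}$. Also, $\mathrm E[-\varsigma_tg\mid\mathbf y]=\mathrm E[g'\mid\mathbf y]$. The variance inequality above and the Riesz representation theorem therefore give functions $\Psi_{ta}$ such that

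$$
\mathrm E[f_{ta}g\mid\mathbf y]=\mathrm E[\Psi_{ta}g'\mid\mathbf y]\ \text{ for all smooth }g,\qquad 
\mathrm E(\Psi_{ta}-v_{ta})^2\le Cm^{-3}.
$$

Define

$$
\tau_{il}=\sum_t1_t(y_i)1_t(y_l)\,\Psi_{t,y_{ij}}(\beta_t)\,f'_{t,y_{lj}}(\beta_t).
$$

For smooth $H$, we have $\mathrm E[\xi_iH(\xi)\mid\mathbf y]=\sum_l\mathrm E[\tau_{il}\partial_lH(\xi)\mid\mathbf y]$. In particular, $\mathrm E[\tau\mid\mathbf y]=\Sigma$.

The functions $f'_{ta}$ are bounded and Lipschitz, and $|v_{ta}|\le C/m$. Each summand of $\tau_{il}$ thus has expected posterior variance at most $Cm^{-3}$. By conditional independence,

$$
\mathrm E\|\tau-\Sigma\|_F^2\le CN^2k/m^3\le C\varrho^2\kappa.
\tag{S.9}
$$

*Step 2: a lower bound on $\Sigma$.* The function $(\log\varpi)''$ has a finite fourth moment under $\varpi$. By Markov's inequality and a union bound, with probability $1-o(1)$, all $t$ satisfy

$$
\mathrm E[|\beta_t-\hat\beta_t|\mid\mathbf y]\le m^{-1/4},\qquad 
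\mathrm E[-(\log\varpi)''\mid\mathbf y]\le m^{1/2}.
$$

At the realized $\beta$ we may also assume $|b_t-\beta_t|\le\gamma$ and $N_t=(1+O(\gamma))mq_t$. The Cauchy–Schwarz inequality gives

$$
\operatorname{var}[\beta_t\mid\mathbf y]\ge\frac1{\mathrm E[-\varsigma_t'\mid\mathbf y]}\ge(1-Cm^{-1/4})\frac{\sigma_t^2}{mq_t}.
$$

Let $\xi^{\rm lin}$ be obtained from $\xi$ by replacing each $f_{ta}$ with $f'_{ta}(b_t)(\beta_t-\mathrm E[\beta_t\mid\mathbf y])$. Let $S$ be the $N\times k$ matrix $(s_t(y_i))$. Let $\hat S$ be the same matrix with $y_{ij}-b_t$ in place of $y_{ij}-\beta_t$. Since $f'_{ta}(b)=(a-b)/\sigma^2(b)$,

$$
\operatorname{var}[\xi^{\rm lin}\mid\mathbf y]\succeq(1-Cm^{-1/4})\frac{\hat S\hat S^\top}m,\qquad
\mathrm E\|\xi-\xi^{\rm lin}\|^2+\frac{\mathrm E\|\hat S-S\|_F^2}m\le\frac{CNk}{m^2}\le C\varrho\kappa.
$$

By Markov's inequality and the triangle inequality, with probability at least $1-\epsilon-o(1)$,

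$$
\lambda_{\min}(\Sigma)^{1/2}\ge(1-Cm^{-1/4})\,\lambda_{\min}(SS^\top/m)^{1/2}-C\sqrt{\varrho\kappa/\epsilon}.
\tag{S.10}
$$

The diagonal entries of $SS^\top$ are the $\ell(y_i)$. Given $\beta$, its off-diagonal part is a matrix martingale over the coordinates $j$. Each increment has norm at most $CN$. Its conditional mean square is diagonal with entries at most $CN$, because different rows are conditionally independent and centered.

We apply the matrix Freedman inequality (Tropp, 2011). For a symmetric $N\times N$ martingale with increments bounded in norm by $b$ and predictable variation bounded in norm by $v$, the norm exceeds $x$ with probability at most $2N\exp\{-x^2/(2v+2bx/3)\}$. Hence, with probability $1-o(1)$,

$$
\lambda_{\min}(SS^\top/m)\ge\lambda_0-C(\sqrt{\varrho\kappa L}+\varrho L).
$$

Together with (S.10), this gives $\Sigma\succeq\lambda\,\mathrm{Id}$ with probability at least $1-\epsilon-o(1)$.

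*Step 3: Gaussian comparison.* Fix $\mathbf y$ with $\Sigma\succeq\lambda\,\mathrm{Id}$. Let $\zeta\sim N(0,\Sigma)$ and $W\sim N(0,\mathrm{Id})$ be independent of each other and of $\beta$. For a Borel set $E$, put $g(x)=\Pr(x+W\in E)$. With $\xi_u=\sqrt{1-u}\,\xi+\sqrt u\,\zeta$, Step 1 gives

$$
\frac d{du}\mathrm E[g(\xi_u)]=\tfrac12\mathrm E\langle\Sigma-\tau,\nabla^2g(\xi_u)\rangle.
$$

If $|H|\le1$, the Hessian of $H*N(0,v\,\mathrm{Id})$ is $v^{-1}\mathrm E[H(x+\sqrt vW)(WW^\top-\mathrm{Id})]$. Its Frobenius norm is at most $\sqrt2/v$ in every dimension, since $\mathrm E\langle K,WW^\top-\mathrm{Id}\rangle^2=2\|K\|_F^2$ for symmetric $K$. Averaging first over $\zeta$ allows $v=1+u\lambda$. Therefore

$$
d_{TV}(\xi+W,\ \zeta+W)\le\mathrm E[\|\tau-\Sigma\|_F\mid\mathbf y]\int_0^1\frac{du}{1+u\lambda}.
$$

Each finite mark contains an independent standard normal summand. We can thus replace $\xi$ by $\zeta$ at the cost shown in (S.8), by (S.9).

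Finally, given the ideal observations, read off $I$ and draw $\mathbf y$ from its marginal law. If $\Sigma\succeq\lambda\,\mathrm{Id}$, add independent $N(0,\Sigma-\lambda\,\mathrm{Id})$ noise to the finite observations. This produces $(X_i+\zeta_i)_{i\in I}$ without using $F$. ∎

### S1.4 Proof of Theorem 2

*Upper bounds.* The estimator $\hat Z_{IS}$ gives $R_0\le1/m$. Since $0\le Z\le1$, truncating $\hat Z_{PL}$ at one bounds its loss on the exceptional event. Theorem 1 and $\ell\le Ck$ then give $mR\le(1+o(1))e^{C\kappa}$.

Under finite memory, apply Theorem 1 instead to $r1\{\ell\le k+\sqrt kL\}$. By Lemma 2, this changes $Z$ negligibly and changes the estimator with negligible probability. Hence $mR\le(1+o(1))e^\kappa$.

*Lower bounds.* Under finite memory take $\lambda_0=\kappa-\sqrt kL/m$. For a general network take $\lambda_0=\delta2^{-\Delta}\kappa$. Apply Lemma 3 with $\varrho=10L^{-4}$. Then $\lambda=\lambda_0-o(1)$, and (S.8) is $\epsilon+o(1)$.

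Put $\mu=2\log L$ and define the finite measures

$$
P_0=e^{2-2\mu}N(\mu-2,1),\qquad P_1=e^{1/2-\mu-\lambda}N(\mu+\lambda-1,1).
$$

Fix $K>0$ and let $T=Ke^{\lambda/2}/\sqrt m$. For $0\le\eta\le T$, let $F_\eta=P_0+\eta P_1$, with the remaining mass at $-\infty$. For large $m$ we have $F_\eta(\mathbb R)\le\varrho$, and

$$
\int e^xdF_\eta=\int e^xdP_0+\eta,\qquad 
\int e^{2x}dF_\eta=1+\eta e^{\mu+\lambda+1/2}=1+o(1).
$$

The last equality uses $\lambda\le c_0L$ with $c_0<1/3$.

After convolution with $N(0,\lambda)$, both components have variance $1+\lambda$, and their means differ by $1+\lambda$. The Fisher information for $\eta$ in one ideal observation is therefore at most

$$
\frac{e^{1-2\mu-2\lambda}}{e^{2-2\mu}}\,e^{1+\lambda}+\frac{e^{1-2\mu-2\lambda}}{1-\varrho}=(1+o(1))e^{-\lambda}.
$$

The van Trees inequality (Gill and Levit, 1995) bounds the Bayes squared error below by the reciprocal of the average sample information plus the prior information. With a cosine-squared prior on $[0,T]$, the bound is

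$$
\{(1+o(1))me^{-\lambda}+4\pi^2/T^2\}^{-1}.
$$

Any estimator of $Z$ yields an estimator of $\eta$: subtract $\int e^xdP_0$ and project onto $[0,T]$. Its loss is at most $T^2$, so transferring it through Lemma 3 costs at most $(\epsilon+o(1))T^2$. By (S.7), the prior lies in a class of radius $1+o(1)$ except with negligible probability. By homogeneity, that class has minimax risk $(1+o(1))R$. Thus

$$
R\ge\frac{e^{\lambda_0}}m\Big(\frac1{1+4\pi^2/K^2}-K^2\epsilon-o(1)\Big).
$$

Let $m\to\infty$, then $\epsilon\to0$, and then $K\to\infty$.

If $\beta$ is known, the marks are observed directly. The same argument with $\lambda=0$ gives the lower bound for $R_0$. ∎

### S1.5 Proof of Theorem 3

For $k>mL^4$ the upper bound is trivial. The lower bound then follows from a subnetwork with about $mL^4$ parameters: set the later parameters to $1/2$ and let $r$ ignore the later coordinates. We may therefore assume $k\le mL^4$.

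*Upper bound.* Fix $z=\mathrm i\omega$ with $|\omega|\le\omega_0$, and work in the modified process. Let $g=r^z1\{r>0\}$, so $|g|\le1$. Define $g_j$ and $h_j$ from $g$ as in Section S1.2.

For a point in a real or fictitious group of size $N$, put

$$
u(a)=\Big(\frac{\beta_t(a)}{\hat\beta(a)}\Big)^z\exp\Big(\frac{z(1-z)(1-\hat\beta(a))}{2N\hat\beta(a)}\Big),\qquad 
\rho(a)=\frac{\hat\beta(a)u(a)}{\beta_t(a)}.
$$

Let $W_{ij}$ be the product of the factors $u$ met by point $i$ up to step $j$. When the coupling succeeds, $\hat G(z)=m^{-1}\sum_iW_{id}g(y_i)$. Since $z$ is imaginary,

$$
|W_{ij}|\le e^{C\omega^2\kappa}\le M:=m^{1/8},
$$

provided $c_1$ is small enough. Taylor expansion and (S.2) give

$$
|u(a)-1|+|\rho(a)-1|\le C\gamma,\qquad
\Big|\sum_a\beta_t(a)(\rho(a)-1)\Big|\le C\gamma^2,\qquad
|\mathrm E[\rho(a)\mid\mathcal F_{j-1}]-1|\le C\gamma^3.
$$

Let $Y_j$ be the increment of $m^{-1}\sum_iW_{ij}g_j(y_i)$ at step $j$. Then

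$$
\mathrm E[Y_j\mid\mathcal G_j]=\frac1m\sum_iW_{i,j-1}\sum_a\beta_t(a)(\rho(a)-1)\{g_{j-1}+(a-\beta_t)h_j\},
$$

where each term is evaluated at point $i$ and its context. Consequently,

$$
|\mathrm E[Y_j\mid\mathcal F_{j-1}]|\le CM\gamma^3,\qquad 
|\mathrm E[Y_j\mid\mathcal G_j]|\le\frac{CM\gamma}m\sum_i(\gamma+|h_j(y_i)|).
$$

By (S.4), the variance of $Y_j$ given $\mathcal G_j$ is at most $CM^2m^{-2}\sum_i(\gamma+|h_j(y_i)|)^2$. Lemma 1 with $\theta=0$ and martingale orthogonality under $n$ give $\sum_j\mathrm E|h_j(y_1)|^2\le C$. Hence

$$
\sum_j\mathrm E|Y_j|^2\le CM^2\gamma^2(1+k\gamma^2).
$$

Separating the martingale part of $\sum_jY_j$ from its drift, we obtain, in the modified process,

$$
\{\mathrm E|\hat G(\mathrm i\omega)-G(\mathrm i\omega)|^2\}^{1/2}\le CM\{\gamma\sqrt{1+k\gamma^2}+k\gamma^3\}\le m^{-1/4}.
\tag{S.11}
$$

The harmonic measure of the strip $0<\operatorname{Re}z<2$, seen from $z=1$, has density $\{4\cosh(\pi\omega/2)\}^{-1}$ on each boundary line. The function $\operatorname{Re}\Phi$ is bounded and harmonic. It equals one on the segment between $-\mathrm i\omega_0$ and $\mathrm i\omega_0$, and zero on the rest of the boundary. Thus $\vartheta:=\operatorname{Re}\Phi(1)\ge c\omega_0$.

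Apply the Poisson formula at $z=1$ to the bounded analytic function $G(z)m^{\{\Phi(z)-\Phi(1)\}/4}$. The boundary outside the segment contributes at most $m^{-\vartheta/4}$. By (S.11), replacing $G$ with $\hat G$ on the segment causes a root mean squared error of at most $m^{(1-\vartheta)/4}m^{-1/4}=m^{-\vartheta/4}$. The risk of $\hat Z_{AC}$ is therefore at most $4e^{-cL\omega_0}$ plus a negligible term. This proves both upper bounds.

*Lower bound.* Now $\kappa\ge L$. Apply Lemma 3 with $\lambda_0=\delta2^{-\Delta}\kappa$, $\epsilon=1/10$, and a sufficiently small constant $\varrho$. Then $\lambda\ge c\kappa$, and (S.8) is $1/10+O(\log\kappa/\sqrt\kappa)+o(1)=1/10+o(1)$.

Put $J=\lceil2L\rceil$, $a=e\sqrt{J/\lambda}$ and $b=Ja$. Let $E_a$ have density $ae^{ax}$ on $(-\infty,0]$, and let $\delta_0$ be the unit mass at zero. Define the signed measure

$$
\nu=(\delta_0-E_a)^{*J}*(\delta_0-E_b)^{*2},\qquad 
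H(z)=\int e^{zx}d\nu=\Big(\frac z{z+a}\Big)^J\Big(\frac z{z+b}\Big)^2.
$$

It has total mass zero. We need three further properties.

First, $H(1)\ge e^{-3b}$.

Second, its total variation norm is bounded by an absolute constant. On the imaginary axis, $|H|\le\min(1,\omega^2/b^2)$ and $|H'/H|\le3b/\omega^2$. Therefore

$$
|H'(\mathrm i\omega)|\le3\min(1/b,\ b/\omega^2),\qquad|H(\mathrm i\omega)-1|\le\min(2,\ 3b/|\omega|).
$$

Write $\nu=\delta_0+f(x)\,dx$. Plancherel's identity gives $\int(1+b^2x^2)f^2\le Cb$. Since $\int(1+b^2x^2)^{-1}dx=\pi/b$, the Cauchy–Schwarz inequality gives $\int|f|\le C$.

Third, Gaussian noise almost annihilates $\nu$. As distributions, $\delta_0-E_a=-E_a'/a$. Let $\varphi_\lambda$ be the $N(0,\lambda)$ density. The $J$th Hermite polynomial has squared Gaussian norm $J!$, so

$$
\|\nu*\varphi_\lambda\|_1\le4a^{-J}\|\varphi_\lambda^{(J)}\|_1\le4a^{-J}\lambda^{-J/2}\sqrt{J!}\le4e^{-J}\le4m^{-2}.
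$$

The positive and negative parts $\nu_\pm$ have a common mass $v\in[1,C]$. Let

$$
F_\pm=(\varrho/v)\,\nu_\pm*N(-2,1),
$$

with the remaining mass at $-\infty$. Both laws have $\int e^{2x}dF_\pm\le e^{-2}$, and their values of $\int e^xdF_\pm$ differ by at least $ce^{-3b}$.

The two ideal experiments are within $4/m$ in total variation. By Lemma 3, the two actual experiments are within $1/5+o(1)$. The separation $ce^{-3b}$ is at least $m^{-C}$ because $\kappa\ge L$, so it dominates the errors in (S.7). The two-point testing bound gives $R\ge ce^{-6b}$. Finally, $b\le C\sqrt{L^3/\kappa}$. ∎

### S1.6 Proof of Corollary 1

Since $\kappa=O(L)$, the factor $e^{\ell/m}$ is polynomially bounded. Lemma 2 and the Cauchy–Schwarz inequality give

$$
\mathrm E_n[r^2e^{\ell/m}]=e^\kappa\mathrm E_n[r^2]+o(e^\kappa\mathrm E_n[r^4]^{1/2}).
$$

Also, $\mathrm E_n[r\mid1_t=1]=Z+\operatorname{cov}_n[r,1_t]/q_t$. By Lemma 2, the last term of (3.1) is $\kappa Z^2+O(\sqrt k/m)\,\mathrm E_n[r^2]$. ∎

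### S1.7 Proof of Corollary 2

Theorem 1, applied entrywise, gives $V(\alpha^*)=O_p(m^{-1/2})$ and $\nabla V(\alpha^*)=-A+O_p(m^{-1/2})$. Applied to the envelope, it shows that the second derivatives of $V$ are uniformly $O_p(1)$ on the fixed ball.

With probability tending to one, $\alpha\mapsto\alpha+A^{-1}V(\alpha)$ is therefore a contraction of the ball of radius $m^{-1/3}$ around $\alpha^*$. Its fixed point equals $\alpha^*+A^{-1}V(\alpha^*)+o_p(m^{-1/2})$. Let $U$ be $V(\alpha^*)$ computed in the modified process. Its covariance follows from the independence of the two samples and from Corollary 1, applied to the integrands $v^\top\phi\,p^*$. ∎

### S1.8 Proof of Corollary 3

By Lemma 2, we may discard points with $\ell<k-\sqrt kL$. Choose a fixed $\theta<1$ with $\theta(2+\epsilon)>2$. Subadditivity of $x^\theta$, Lemma 1 and $\mathrm E_n[r^\theta]\le Z^\theta$ give, for the remaining sum,

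$$
\mathrm E(\tilde Z/Z)^\theta\le(1+o(1))\exp\{(1-\theta)(L-\theta\kappa/2)\}\to0.\qquad∎
$$

### S1.9 Proof of Corollary 4

Take $m=\lceil Kk\log^2(1/\epsilon)/\log^3k\rceil$ for a constant $K$. Then $L\sim\log k$ and $\sqrt{L^3/\kappa}\sim\sqrt K\log(1/\epsilon)$. Moreover, $\kappa\ge L$ when $\epsilon\ge k^{-c}$ and $c$ is small enough. Theorem 3 gives $R\le\epsilon^2$ for a large constant $K$ and $R>\epsilon^2$ for a small one. Since $R$ is nonincreasing in $m$, the claim follows. ∎
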